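# Robust persistent homology inside the Rips complex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson and Mémoli observed that a clustering scheme can respond to density if it is functorial only for injective distance non-increasing maps. They also proposed functoriality as the route from clusters to higher connectivity. On general metric spaces, the standard density-sensitive constructions are either unstable under outliers, like the degree-Rips bifiltration, or exponentially large, like the subdivision-Rips bifiltration.

We construct, in every homological degree, a two-parameter functor with neither defect. Inserting or deleting $s$ arbitrary points moves it by at most $s$ in the density parameter, and not at all in the scale parameter. It extends Rips persistent homology and lies between the homologies of the two bifiltrations above.

Each of its values is an explicit subquotient of the ordinary Rips chain space. It is therefore computed exactly, by Gaussian elimination, in polynomial time for each fixed degree. The construction protects cycles with a Reed–Solomon code, and it applies to any filtered simplicial complex.

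## 1. Introduction

A clustering method should be able to tell a dense group of points from a few stray ones. Single linkage cannot, since one well placed point joins two clusters. Carlsson and Mémoli [CM] showed that single linkage is essentially forced by functoriality under all distance non-increasing maps, and that density becomes visible when the maps are required to be injective. They argued that sensitivity to density should not come at the expense of stability. They also pointed to functoriality as the property needed to pass from clusters to higher homology.

Their examples are still sensitive to outliers. The scheme represented by the $k$-point test space $\Delta_k(\delta)$ merges two large tight groups at distance $2\delta$ as soon as one point is placed at distance $\delta$ from both. One would like an invariant, depending on a scale $r$ and a density level $k$, with the following properties.

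- *Functoriality:* injective distance non-increasing maps induce maps of invariants.
- *Sensitivity to density:* level $1$ is Rips homology, and level $k$ records the features supported by at least $k$ points everywhere.
- *Robustness:* corrupting $s$ points shifts the level by at most $s$ and leaves the scale alone.
- *Computability:* in each degree the invariant can be found in polynomial time, for every finite metric space.

The two standard candidates are Sheehy's subdivision-Rips bifiltration [She] and the degree-Rips bifiltration of Lesnick and Wright [LW]. They extend clique clustering and DBSCAN, respectively, to higher dimensions. Each fails one requirement.

**Theorem 1.1** ([BL, Theorems 1.6, 1.7, Proposition 3.7], [LM, Corollary 1.5]). *Subdivision-Rips is $1$-Lipschitz for the Gromov–Prokhorov distance. In general it has no simplicial model of polynomial size, even up to a multiplicative error less than $\sqrt2$ in the scale. Degree-Rips has skeleta of polynomial size, but it is stable only up to a factor $3$ in the scale, and this factor cannot be reduced.*

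Lesnick and McCabe [LM] lowered the factor $3$ to $2$ with a construction found independently by Hellmer and Spaliński [HS]. They asked for a construction that is at once robust, computable and defined on all finite metric spaces. Rolle and Scoccola [RoS] proved stability of degree-Rips for a distance that does not allow outliers. Kolbe and Mayr [KM] approximate subdivision-Rips homology by sampling, at a cost that for general spaces is exponential in the inverse accuracy. Roos Hoefgeest and Slot [RHS] study whether an individual bar survives the deletion of simplices.

In this paper we meet all four requirements at the level of persistence modules. No approximation is involved, and the Rips complex is not enlarged.

### 1.1. Overview of the methods and results

Write $R_r(X)$ for the Rips complex. Write $\mathrm{Sd}_kR_r(X)$ and $\mathrm{Deg}_kR_r(X)$ for the subdivision-Rips and degree-Rips complexes. Section 2 gives the definitions.

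**Theorem 1.2.** *For each $q\ge0$ there is a functor $\mathfrak F_q$ from finite metric spaces and injective distance non-increasing maps to two-parameter modules, with the following properties.*

**(I)** *Suppose that $X$ and $Y$, after at most $s$ points are deleted from each, are matched by a bijection changing distances by at most $\delta$. Then $\mathfrak F_q(X)$ and $\mathfrak F_q(Y)$ are $(\delta,s)$-interleaved over a common coefficient field.*

**(II)** *There are natural maps*
$$H_q(\mathrm{Sd}_kR_r(X))\to\mathfrak F_q(X)_{r,k}\to H_q(\mathrm{Deg}_kR_r(X))\to H_q(\mathrm{Sd}_kR_{3r}(X))$$
*which interleave the three modules up to a factor $3$ in the scale. Moreover $\mathfrak F_q(X)_{r,k}\cong H_q(R_r(X))$ when $k=1$, and more generally when every point is repeated at least $k$ times.*

**(III)** *The space $\mathfrak F_q(X)_{r,k}$ is a subquotient of the space of $q$-chains of $R_r(X)$. For fixed $q$ and $|X|=n$ it is given by explicit linear systems of size $O(n^{q+2})$.*

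Two features of the statement need comment.

First, the points carry distinct nonzero labels $t_x$ in the coefficient field. If the data come with record numbers, these serve as labels and maps are taken to preserve them. The field is then fixed, and the whole module is computed deterministically in polynomial time. For unlabelled data the labels are indeterminates. The functor is then canonical, and all its ranks are computed exactly, with high probability, in randomized polynomial time.

Second, density is measured by counting points, as in [CM]. For spaces of equal cardinality, (I) gives the Gromov–Prokhorov bound of Theorem 1.1 with the same constant. Probability measures on spaces of different cardinalities must first be written with a common denominator.

The idea is the following. Each polynomial $p$ defines a boundary operator $\partial_p$, in which the removal of a vertex $x$ has weight $p(t_x)$. We call a chain *$k$-thick* if it is killed by every $\partial_p$ with $p(0)=0$ and $\deg p<k$. To erase a set $S$ of points from a thick cycle, choose $p$ with $p(0)=1$ that vanishes on the labels of $S$, and multiply each simplex $\sigma$ by $\prod_{x\in\sigma}p(t_x)$. The result is a cycle which avoids $S$ and has lost at most $|S|$ levels of thickness. We keep the classes that are unchanged by all such erasures. There are exponentially many erasures, but every polynomial factors into linear ones, so $q+1$ linear conditions suffice.

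The same method bounds the number of independent robust classes of density $\varepsilon$ in degree $q$ by $\varepsilon^{-(q+1)}$, in every metric space (Theorem 7.2). This exponent is sharp.

Several ingredients are borrowed. Common kernels of weighted boundary operators appear in Kalai's hyperconnectivity and algebraic shifting [K1, K2], and in the iterated homology of Duval and Rose [DR]. For graphs, our thick cycles are the hyperconnectivity stresses on the moment curve studied by Crespo Ruiz and Santos [CS]. Adiprasito [A] relates stresses to the homology of induced subcomplexes. Multiplying by a polynomial that vanishes on erased positions is a standard step in decoding Reed–Solomon codes [RS]. Recovering $p(0)$ from any $k$ values of $p$ is Shamir's secret sharing [Sha]. What is new here is the functor obtained by combining these ideas, together with its properties.

### 1.2. Organization of the paper

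Sections 2 and 3 fix notation and describe the input and output categories. Section 4 constructs the functor. Sections 5, 6 and 7 prove (I), (II) and (III) in turn. Section 8 discusses what remains open.

## 2. Preliminaries

We allow distinct points of a finite metric space to lie at distance zero, so that repeated observations are recorded. The simplices of $R_r(X)$ are the nonempty subsets of $X$ of diameter at most $r$.

Let $K$ be a finite simplicial complex and let $k\geq1$.

- For a set $S$ of vertices, $K-S$ consists of the simplices disjoint from $S$.
- $\mathrm{Deg}_kK$ is the full subcomplex on the vertices with at least $k-1$ neighbours.
- $\mathrm{Sd}_kK$ is the complex of chains $\sigma_0\subsetneq\dots\subsetneq\sigma_j$ of simplices of $K$ with $|\sigma_0|\ge k$.

We identify a simplex with the complex of its faces.

**Definition 2.1 (Modules and interleavings).** A *two-parameter module* $V$ consists of vector spaces $V_{r,k}$, for real $r\ge0$ and integer $k\ge1$, and compatible *structure maps* $V_{r,k}\to V_{r',k'}$ for $r\le r'$ and $k\ge k'$. A *$(\delta,s)$-interleaving* of $V$ and $W$ consists of maps
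$$u:V_{r,k}\to W_{r+\delta,k-s},\qquad v:W_{r,k}\to V_{r+\delta,k-s}\qquad(k>s)$$
that commute with the structure maps, and such that $vu$ and $uv$ are structure maps whenever $k>2s$.

**Definition 2.2 (Close spaces).** We call $X$ and $Y$ *$(\delta,s)$-close* if there are sets $S\subset X$ and $S'\subset Y$, each with at most $s$ points, and a bijection $f:X\setminus S\to Y\setminus S'$ that changes every distance by at most $\delta$.

**Lemma 2.1.** *Let $|X|=|Y|=n$. If the uniform probability measures on $X$ and $Y$ are at Gromov–Prokhorov distance less than $\varepsilon$, then $X$ and $Y$ are $(2\varepsilon,\lfloor\varepsilon n\rfloor)$-close.*

*Proof.* Embed both spaces in one in which the Prokhorov distance is less than $\varepsilon$. Every $A\subset X$ then has at least $|A|-\varepsilon n$ points of $Y$ within distance $\varepsilon$. The deficiency form of Hall's theorem matches all but at most $\lfloor\varepsilon n\rfloor$ points of $X$ to distinct points of $Y$ within distance $\varepsilon$. ∎

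We use the acyclic carrier theorem in the following form [Mu, §13].

**Lemma 2.2.** *Let $A$ be an augmented chain complex. Assign to each simplex $\sigma$ of $K$ a subcomplex $A(\sigma)$, increasing with $\sigma$, whose augmented complex is exact. Then there is an augmentation-preserving chain map $C(K)\to A$ sending each $\sigma$ into $A(\sigma)$, and any two such maps are chain homotopic.*

Such a map is said to be *carried* by the assignment.

## 3. Categories

Following [CM], $\mathcal M^{inj}$ denotes the category of finite metric spaces and injective distance non-increasing maps.

**Definition 3.1 (Labelled spaces).** A *labelling* of a finite set $X$ in a field $\mathbb F$ is an injection $x\mapsto t_x$ from $X$ to $\mathbb F\setminus\{0\}$. The category $\mathcal M^{inj}_{\mathbb F}$ consists of labelled finite metric spaces and the morphisms of $\mathcal M^{inj}$ that preserve labels.

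**Definition 3.2 (A category of outputs).** An object of $\mathcal V$ is a field together with a two-parameter module over it. A morphism is an embedding of fields together with a map of modules that is linear with respect to this embedding.

**Example 3.1 (The generic labelling).** Fix a field $\mathbb F_0$. Every finite set $X$ is labelled by indeterminates in $\mathbb F_X=\mathbb F_0(t_x:x\in X)$. An injection $f:X\to Y$ induces the embedding $\mathbb F_X\to\mathbb F_Y$ given by $t_x\mapsto t_{f(x)}$. After this extension of scalars, $f$ preserves labels.

Hence a functor on labelled spaces that commutes with extension of scalars defines a functor $\mathcal M^{inj}\to\mathcal V$. A map that identifies two points induces no such embedding, so injectivity is essential.

**Remark 3.1.** Extension of scalars changes neither the ranks of the structure maps nor the barcodes of one-parameter restrictions. An interleaving over any common extension field therefore gives the usual bounds on these invariants.

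## 4. The functor

### 4.1. Thick chains

Let $K$ be a simplicial complex whose vertices lie in a set $X$ labelled in $\mathbb F$. We regard $C_j(K)$ as the subspace of $\bigwedge^{j+1}\mathbb F^X$ spanned by the simplices $x_0\wedge\dots\wedge x_j$, and we put $C_{-1}(K)=\mathbb F$. For $p\in\mathbb F[T]$ define
$$\partial_p(x_0\wedge\dots\wedge x_j)=\sum_i(-1)^i\,p(t_{x_i})\;x_0\wedge\dots\wedge\widehat{x_i}\wedge\dots\wedge x_j,$$
$$M_p(x_0\wedge\dots\wedge x_j)=p(t_{x_0})\cdots p(t_{x_j})\;x_0\wedge\dots\wedge x_j .$$
Thus $\partial_p$ is an antiderivation of the exterior algebra, linear in $p$, and $M_p$ is an algebra endomorphism. The operator $\partial=\partial_1$ is the usual boundary, and on $C_0$ it is the augmentation. Evaluation on a simplex gives
$$\partial_p^2=0,\qquad\partial_p\partial_g=-\partial_g\partial_p,\qquad M_pM_g=M_{pg},\qquad\partial_gM_p=M_p\partial_{gp}.\tag{1}$$

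**Definition 4.1 (Thick chains).** A chain $c\in C_j(K)$, with $j\ge0$, is *$k$-thick* if $\partial_{T^i}c=0$ for $1\le i<k$. Equivalently,
$$\partial_pc=p(0)\,\partial c\qquad\text{whenever }\deg p<k.\tag{2}$$
By (1), the $k$-thick chains form a subcomplex $C^{(k)}(K)$. We write $H^{(k)}_q(K)$ for its unreduced homology.

This filters the ordinary chain complex: $C(K)=C^{(1)}(K)\supset C^{(2)}(K)\supset\cdots$.

**Lemma 4.1.**

(a) *Let $0\le s<k$, $\deg p\le s$ and $p(0)=1$. Then $M_p$ is an augmentation-preserving chain map $C^{(k)}(K)\to C^{(k-s)}(K)$.*

(b) *Let $\sigma$ be a simplex with at least $k$ vertices. Then there is $b_\sigma\in C_0^{(k)}(\sigma)$ with $\partial b_\sigma=1$, and the augmented complex $C^{(k)}(\sigma)$ is exact.*

*Proof.* (a) Let $c$ be $k$-thick and let $\deg g<k-s$. By (1) and (2),
$$\partial_gM_pc=M_p\partial_{gp}c=g(0)\,M_p\partial c .$$
The case $g=1$ gives $\partial M_pc=M_p\partial c$. The general case then says that $M_pc$ is $(k-s)$-thick.

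(b) The Vandermonde matrix $(t_x^i)$, with $x\in\sigma$ and $0\le i<k$, has rank $k$. This gives $b_\sigma$. If $c$ is a $k$-thick chain on $\sigma$, then so is $b_\sigma\wedge c$, because each $\partial_{T^i}$ is an antiderivation. Finally $\partial(b_\sigma\wedge c)=c-b_\sigma\wedge\partial c$. ∎

### 4.2. Classes fixed by erasure

The group $H_q^{(k)}$ is too large for our purpose. For instance, any $k$ isolated vertices support a nonzero $k$-thick $0$-chain. We pass to a subspace.

Let $E_i$ multiply each simplex by the $i$-th elementary symmetric function of its labels. On $j$-chains,
$$M_{1+\lambda T}=\mathrm{id}+\lambda E_1+\dots+\lambda^{j+1}E_{j+1}.\tag{3}$$
Let $k\ge2$. Apply Lemma 4.1(a) over an infinite extension of $\mathbb F$ and compare coefficients of $\lambda$. This shows that each $E_i$ is a chain map $C^{(k)}(K)\to C^{(k-1)}(K)$.

**Definition 4.2 (Robust homology).** Put $F^{(1)}_q(K)=H_q(K)$, and for $k\ge2$ put
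$$F_q^{(k)}(K)=\big\{a\in H_q^{(k)}(K):\ E_1a=\dots=E_{q+1}a=0\ \text{ in }H_q^{(k-1)}(K)\big\}.$$

This space is built from kernels and images of matrices, so it commutes with extension of scalars. In proofs we may therefore assume that $\mathbb F$ is algebraically closed. A label-preserving simplicial map commutes with every $\partial_p$ and $E_i$, so it induces a map on $F_q^{(k)}$.

**Lemma 4.2.** *Let $0\le s<k$. The inclusion of chain complexes induces a map $F_q^{(k)}(K)\to F_q^{(k-s)}(K)$. If $\deg p\le s$ and $p(0)=1$, then $M_p$ induces the same map.*

*Proof.* Write $p=\prod_{l=1}^s(1+\lambda_lT)$, where some $\lambda_l$ may vanish. By (1) it suffices to treat $s=1$.

Let $z$ represent a class in $F_q^{(k)}(K)$, so that $E_iz=\partial w_i$ with each $w_i$ $(k-1)$-thick. If $k\geq3$, the $w_i$ are also $(k-2)$-thick, so $z$ represents a class in $F_q^{(k-1)}(K)$. If $k=2$ there is no condition to check. By (3),
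$$M_{1+\lambda T}\,z-z=\partial\Big(\sum_i\lambda^iw_i\Big),$$
which is a boundary in $C^{(k-1)}(K)$. ∎

**Definition 4.3 (The functor $\mathfrak F_q$).** For a labelled finite metric space $X$ put
$$\mathfrak F_q(X)_{r,k}=F_q^{(k)}(R_r(X)),$$
with structure maps induced by inclusions of chain complexes.

A morphism $X\to Y$ maps $R_r(X)$ into $R_r(Y)$. So $\mathfrak F_q$ is a functor from $\mathcal M^{inj}_{\mathbb F}$ to two-parameter modules over $\mathbb F$. With generic labels it is a functor $\mathcal M^{inj}\to\mathcal V$, by Example 3.1.

## 5. Robustness

For a set $S$ of labelled points let
$$p_S(T)=\prod_{x\in S}(1-T/t_x).$$

**Lemma 5.1 (Erasure).** *If $|S|\le s<k$, then $M_{p_S}$ induces a map $F_q^{(k)}(K)\to F_q^{(k-s)}(K-S)$.*

*Proof.* The operator $M_{p_S}$ kills every simplex that meets $S$. By Lemma 4.1(a) it is a chain map $C^{(l)}(K)\to C^{(l-s)}(K-S)$ for every $l>s$. This settles the case $k-s=1$.

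Suppose that $k-s\ge2$, and that $E_iz=\partial w_i$ with $w_i\in C_{q+1}^{(k-1)}(K)$. The operators $E_i$ and $M_{p_S}$ are diagonal, so they commute. Hence $E_iM_{p_S}z=\partial M_{p_S}w_i$, and $M_{p_S}w_i$ lies in $C_{q+1}^{(k-s-1)}(K-S)$. ∎

**Theorem 5.1.** *Let $X$ and $Y$ be $(\delta,s)$-close through a bijection $f$. If both are labelled in $\mathbb F$ and $f$ preserves labels, then $\mathfrak F_q(X)$ and $\mathfrak F_q(Y)$ are $(\delta,s)$-interleaved over $\mathbb F$. With generic labels they are $(\delta,s)$-interleaved over a common extension of $\mathbb F_X$ and $\mathbb F_Y$.*

*Proof.* The second assertion follows from the first by identifying $t_x$ with $t_{f(x)}$.

For the first, take $S$ and $S'$ as in Definition 2.2. We have $R_r(X)-S=R_r(X\setminus S)$, and $f$ maps this complex into $R_{r+\delta}(Y)$. The same holds with the roles exchanged. By Lemma 5.1, the formulas
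$$u=f_\#M_{p_S},\qquad v=f^{-1}_\#M_{p_{S'}}$$
define maps with the shifts required by Definition 2.1. They commute with the structure maps, because the formulas do not depend on $r$ or $k$.

Since $f$ preserves labels, both $vu$ and $uv$ equal $M_p$ on chains, where $p=p_Sp_{S'}$. Here $p(0)=1$ and $\deg p\le2s$. For $k>2s$, Lemma 4.2 shows that both composites are structure maps. ∎

Blumberg and Lesnick index a module $V$ of an $n$-point space by radius and by mass. In our notation their *normalized* module is $(r,\kappa)\mapsto V_{2r,\lceil\kappa n\rceil}$, for $\kappa>0$. An *$\varepsilon$-interleaving* shifts both $r$ and $\kappa$ by $\varepsilon$. Lemma 2.1 and Theorem 5.1 give the following.

**Corollary 5.1.** *Let $|X|=|Y|$, and suppose that their uniform measures are at Gromov–Prokhorov distance less than $\varepsilon$. With generic labels, the normalized modules of $\mathfrak F_q(X)$ and $\mathfrak F_q(Y)$ are $\varepsilon$-interleaved over a common extension field.*

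Since points may be repeated, this covers all metric probability spaces whose masses are multiples of a fixed $1/N$.

**Remark 5.1.** The triangle inequality is not used in Theorem 5.1. The proof applies to any filtered complex in which deleting data points amounts to deleting vertices. Examples are clique filtrations of weighted networks and Čech filtrations in a fixed ambient space.

## 6. Sensitivity to density

The zero functor is also robust, so we must show that $\mathfrak F_q$ retains the intended information.

### 6.1. Two comparison maps

**Lemma 6.1.** *There is a natural map $\alpha:H_q(\mathrm{Sd}_kK)\to F_q^{(k)}(K)$. Its composite with $F_q^{(k)}(K)\to H_q(K)$ is induced by the inclusion of $\mathrm{Sd}_kK$ in the barycentric subdivision of $K$.*

*Proof.* By Lemmas 2.2 and 4.1(b), there is a chain map $\alpha:C(\mathrm{Sd}_kK)\to C^{(k)}(K)$ carried by
$$(\sigma_0\subsetneq\dots\subsetneq\sigma_j)\longmapsto C^{(k)}(\sigma_j).$$
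It is unique up to homotopy, and hence natural on homology.

For $k\ge2$, both $\alpha$ and $M_{1+\lambda T}\,\alpha$ are carried by $C^{(k-1)}(\sigma_j)$. They induce the same map to $H_q^{(k-1)}(K)$ for every $\lambda$. By (3), the image of $\alpha$ lies in $F_q^{(k)}(K)$. The last assertion follows from Lemma 2.2 with the carrier $C(\sigma_j)$. ∎

**Lemma 6.2.** *The inclusion $\mathrm{Deg}_kK\subset K$ induces an isomorphism on $F_q^{(k)}$. Hence there is a natural map $F_q^{(k)}(K)\to H_q(\mathrm{Deg}_kK)$.*

*Proof.* We may assume $k\ge2$. Let $c$ be a $(k-1)$-thick chain of positive degree, let $\sigma$ occur in $c$, and let $x\in\sigma$. Choose a codimension-one face $\tau$ of $\sigma$ containing $x$. For $y\notin\tau$, let $c_y$ be the coefficient of $y\wedge\tau$ in $c$. The coefficient of $\tau$ in $\partial_{T^i}c$ gives
$$\sum_yc_y\,t_y^i=0\qquad(1\le i\le k-2).$$
The labels are distinct and nonzero, and some $c_y$ is nonzero. By the Vandermonde determinant, at least $k-1$ of the $c_y$ are nonzero. So $x$ has at least $k-1$ neighbours.

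Thus every $(k-1)$-thick chain of positive degree lies in $\mathrm{Deg}_kK$. This covers all chains involved in the definition of $F_q^{(k)}(K)$, except the representing cycles $z$ when $q=0$. For these, $E_1z=\partial w$ with $w$ a $(k-1)$-thick $1$-chain, and $E_1z$ has the same support as $z$. ∎

### 6.2. A factorization theorem

**Definition 6.1.** Let $K\subset K'$ be labelled complexes. A *$k$-thickening* assigns to each simplex $\sigma$ of $K$ a simplex $\Phi(\sigma)\supset\sigma$ of $K'$ with at least $k$ vertices, in a way that preserves inclusions.

As a map of posets, $\Phi$ induces a map $\gamma:H_q(K)\to H_q(\mathrm{Sd}_kK')$.

**Theorem 6.1.** *Given a $k$-thickening, any three consecutive arrows in*
$$H_q(\mathrm{Sd}_kK)\xrightarrow{\alpha}F_q^{(k)}(K)\to H_q(K)\xrightarrow{\gamma}H_q(\mathrm{Sd}_kK')\xrightarrow{\alpha}F_q^{(k)}(K')\to H_q(K')$$
*compose to the map induced by $K\subset K'$.*

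*Proof.* The first composite is induced by the poset map $\Phi$. This map is homotopic to the inclusion, because $\sigma\subset\Phi(\sigma)$.

The map $\alpha\gamma$ is induced by an augmentation-preserving chain map $\varphi:C(K)\to C^{(k)}(K')$ carried by $C^{(k)}(\Phi(\sigma))$. Both $\varphi$ and the inclusion are carried by $C(\Phi(\sigma))$. This settles the last composite.

For the middle composite, let $z$ represent a class in $F_q^{(k)}(K)$, and put $\mathcal B=\partial C_{q+1}^{(k)}(K')$. We must show that
$$z-\varphi(z)\in\mathcal B.\tag{4}$$

We treat all polynomials of degree less than $k$ at once. Let $P=\mathbb F[u_0,\dots,u_{k-1}]$, with homogeneous parts $P_d$, and let $\mathbf p=\sum_iu_iT^i$. Put $\mathbf d=\partial_{\mathbf p}$ and $\mathbf M=M_{\mathbf p}$, acting $P$-linearly on chains with coefficients in $P$. For a complex $L$ and $-1\le j\le q$, define
$$A_j(L)=C_j(L)\otimes P_{q-j},\qquad B_j(L)=C_j(L)\otimes P_{q+1}.$$
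Give $A$ the differential $\mathbf d$, and give $B$ the differential $\partial$. By (1), $\mathbf M:A(L)\to B(L)$ is a chain map, and it is the identity in degree $-1$. By (2), $\mathbf dc=u_0\,\partial c$ for every $k$-thick chain $c$.

**Claim.** *Let $\Delta$ be a simplex of $K'$ with at least $k$ vertices. Then $A(\Delta)$ is exact in degrees $-1\le j<q$, and every $\mathbf d$-cycle in $A_q(\Delta)$ lies in $\mathcal B$.*

The map $C_0(\Delta)\to P_1$ given by $x\mapsto\mathbf p(t_x)$ is onto, by the Vandermonde determinant. Choose a basis of $C_0(\Delta)$ consisting of preimages of $u_0,\dots,u_{k-1}$ and a basis of the kernel $W$. Then $(\bigwedge C_0(\Delta)\otimes P,\mathbf d)$ is the tensor product of $\bigwedge W$ with the Koszul complex of $u_0,\dots,u_{k-1}$. That Koszul complex resolves $\mathbb F$ [E, Chapter 17]. So all the homology lies in polynomial degree zero, which proves exactness for $j<q$.

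A $\mathbf d$-cycle in $A_q(\Delta)=C_q(\Delta)$ is killed by $\partial_{T^i}$ for $0\le i<k$. It lies in $\mathcal B$ by Lemma 4.1(b). This proves the claim.

Below, a map is called *carried* if it sends each $\sigma\otimes g$ to a chain supported on $\Phi(\sigma)$.

*Step 1.* There is a carried chain map $\psi:B(K)\to A(K')$ which is the identity in degree $-1$ and satisfies
$$\psi(c\otimes u_0^{q+1})=\varphi(c)\otimes u_0^{q-j}\qquad(c\in C_j(K)).\tag{5}$$
Indeed, $B(K)$ is a direct sum of copies of the augmented complex of $K$, one for each monomial $g\in P_{q+1}$. For $g=u_0^{q+1}$, formula (5) defines a chain map, because $\varphi(c)$ is $k$-thick. For any other $g$, use induction on $j=\dim\sigma\leq q$. The element $\psi(\partial\sigma\otimes g)$ is a cycle in $A_{j-1}(\Phi(\sigma))$. By the claim it has a preimage in $A_j(\Phi(\sigma))$, which we take as $\psi(\sigma\otimes g)$.

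*Step 2.* We show that $z-\psi\mathbf Mz\in\mathcal B$. Let $\iota$ be the inclusion. Then $\theta=\iota-\psi\mathbf M$ is a carried chain map $A(K)\to A(K')$ that vanishes in degree $-1$.

Starting from $h_{-1}=0$, we construct carried maps $h_j:A_j(K)\to A_{j+1}(K')$, for $0\le j<q$, such that $\mathbf dh_j+h_{j-1}\mathbf d=\theta$. Suppose $h_{j-1}$ is given, where $0\le j\le q$, and let $\xi=\sigma\otimes g$ be a basis element of $A_j(K)$. Then
$$\theta\xi-h_{j-1}\mathbf d\xi$$
is a cycle in $A_j(\Phi(\sigma))$. If $j<q$, the claim provides a preimage, which we take as $h_j\xi$. If $j=q$, the claim puts this cycle in $\mathcal B$.

By linearity, $\theta z-h_{q-1}\mathbf dz\in\mathcal B$. If $q\ge1$, then $\mathbf dz=u_0\partial z=0$. If $q=0$, then $h_{q-1}=0$. In both cases $\theta z\in\mathcal B$.

*Step 3.* We show that $\psi\mathbf Mz-\varphi(z)\in\mathcal B$. By Lemma 4.2 with $s=k-1$, the chain $M_pz-z$ is an ordinary boundary in $K$ whenever $\deg p<k$ and $p(0)=1$.

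Modulo $\partial C_{q+1}(K)$, the homogeneous polynomial $\mathbf Mz-z\otimes u_0^{q+1}$ therefore vanishes on the hyperplane $u_0=1$. Since $\mathbb F$ is infinite, it vanishes identically. So $\mathbf Mz-z\otimes u_0^{q+1}$ is a sum of terms $\partial\tau\otimes g$, with $\tau$ a $(q+1)$-simplex of $K$. Each $\psi(\partial\tau\otimes g)$ is a cycle in $A_q(\Phi(\tau))$, so it lies in $\mathcal B$. Now apply (5).

Steps 2 and 3 together give (4). ∎

### 6.3. Consequences for metric spaces

Let $B(x,r)$ denote the closed ball in $X$.

**Corollary 6.1.** *The maps in Theorem 1.2(II) exist, and each threefold composite from scale $r$ to scale $3r$ is a structure map.*

*Proof.* Take $K=\mathrm{Deg}_kR_r(X)$ and $K'=\mathrm{Deg}_kR_{3r}(X)$. For $\sigma\in K$, the set $\Phi(\sigma)=\bigcup_{x\in\sigma}B(x,r)$ has at least $k$ points and diameter at most $3r$. So $\Phi$ is a $k$-thickening. Passing to $\mathrm{Deg}_k$ does not change $\mathrm{Sd}_k$, and by Lemma 6.2 it does not change $F^{(k)}_q$. Theorem 6.1 now gives the composites.

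The map $\gamma$ is natural in $r$, $k$ and $X$. Indeed, the sets $\Phi(\sigma)$ can only grow under the maps concerned, and comparable poset maps are homotopic. ∎

The comparison between the two outer modules is due to Blumberg and Lesnick [BL, Proposition 3.4].

**Corollary 6.2.** *Suppose every ball $B(x,\delta)$ contains at least $k$ points. Then $r\mapsto\mathfrak F_q(X)_{r,k}$ is $2\delta$-interleaved with the Rips persistent homology of $X$. If $\delta=0$, the maps*
$$H_q(\mathrm{Sd}_kR_r(X))\to\mathfrak F_q(X)_{r,k}\to H_q(R_r(X))$$
*are isomorphisms.*

*Proof.* Apply Theorem 6.1 to $R_r(X)\subset R_{r+2\delta}(X)$, with $\Phi(\sigma)=\bigcup_{x\in\sigma}B(x,\delta)$. ∎

**Example 6.1 (One outlier).** Let $X$ be the $4$-cycle with its path metric and with each point repeated $m$ times. Form $Y$ by adding one point at distance $1$ from all the others.

Every nonempty $\mathrm{Deg}_kR_1(Y)$ is a cone, so degree-Rips loses the loop at every level. On the other hand, for $2\le k\le m$, inclusion followed by erasure gives
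$$\mathfrak F_1(X)_{1,k}\to\mathfrak F_1(Y)_{1,k}\to\mathfrak F_1(X)_{1,k-1}.$$
By Lemma 4.2 and Corollary 6.2, the composite is an isomorphism of one-dimensional spaces. So the loop is present in $\mathfrak F_1(Y)$ at all these levels.

## 7. Size and computation

Let $n_j$ be the number of $j$-simplices of $K$, and put $n_{-1}=1$.

### 7.1. Computing the functor

**Theorem 7.1.**

(a) *The space $F_q^{(k)}(K)$ is a subquotient of $C_q(K)$. It is given by linear systems with at most $n_q+(q+1)n_{q+1}$ unknowns and $k\,(n_{q-1}+(q+1)n_q)$ equations.*

(b) *Fix $q$. For a labelled $n$-point space $X$, all spaces and structure maps of $\mathfrak F_q(X)$ can be computed deterministically in $O(n^{3q+9})$ field operations.*

(c) *Fix $q$. With generic labels, the ranks of all structure maps can be computed exactly in randomized polynomial time, with any prescribed constant probability of error.*

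*Proof.* (a) The case $k=1$ is ordinary homology. For $k\ge2$ we have $F_q^{(k)}(K)=\mathcal Z/\mathcal B$, where $\mathcal B=\partial C_{q+1}^{(k)}(K)$. The space $\mathcal Z$ consists of those $z\in C_q(K)$ for which there are $w_1,\dots,w_{q+1}\in C_{q+1}(K)$ with
$$\partial_{T^l}z=0\ \ (1\le l<k),\qquad\partial_{T^l}w_i=0\ \ (1\le l<k-1),\qquad\partial w_i=E_iz,$$
and also $\partial z=0$ if $q\ge1$. Counting unknowns and equations proves (a).

(b) There are $O(n^2)$ distinct complexes $R_r(X)$. By Lemma 6.2 the module vanishes for $k>n$. At each of the remaining $O(n^3)$ pairs $(r,k)$, the systems in (a) have size $O(n^{q+2})$. Gaussian elimination finds bases, and the maps to adjacent pairs, in $O(n^{3q+6})$ operations.

(c) The rank of a structure map $\mathcal Z/\mathcal B\to\mathcal Z'/\mathcal B'$ is $\dim(\mathcal Z+\mathcal B')-\dim\mathcal B'$. Each of these two spaces has the form $Q(\ker N)$, and
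$$\dim Q(\ker N)=\operatorname{rank}\begin{pmatrix}N\\Q\end{pmatrix}-\operatorname{rank}N.$$
The matrices have size $O(n^{q+2})$, and their entries have degree $O(n)$ in the labels. So all the ranks are preserved by any substitution that avoids the zeros of $O(n^6)$ nonzero minors, each of degree $O(n^{q+3})$.

Draw the labels independently and uniformly from a set of size $C_qn^{q+9}/\eta$ in $\mathbb F_0$ or a finite extension of it. By the Schwartz–Zippel lemma [Sch], with probability at least $1-\eta$ they are distinct and nonzero and avoid all these zeros. Now apply (b). ∎

In (b) one may use any prime field larger than the number of record numbers. By (a), for an arbitrary complex the cost is polynomial in the number of simplices, with an exponent that does not depend on $q$.

### 7.2. The number of robust classes

The homology of $\mathrm{Sd}_kK$ can be exponentially large. For example, if $K$ is the boundary of the cross-polytope with $2k$ vertices, then $\mathrm{Sd}_kK$ has $2^k$ components. We now show how little of this homology can be detected by deleting points. The statement involves no labels.

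For $|S|<k$, the poset map $\sigma\mapsto\sigma\setminus S$ induces a map $\rho_S:H_q(\mathrm{Sd}_kK)\to H_q(K-S)$.

**Theorem 7.2.** *Let $K$ have $n$ vertices and let $1\le m\le k$. If $m>1$, assume that the coefficient field has characteristic zero or greater than $q+1$. Then the map*
$$\rho=(\rho_S)_S:H_q(\mathrm{Sd}_kK)\longrightarrow\bigoplus_{|S|\le k-m}H_q(K-S)$$
*satisfies*
$$\operatorname{rank}\rho\ \le\ n_q\Big/\binom{m+q}{q+1}\ \le\ \Big(\frac nm\Big)^{q+1}.$$

*Proof.* We replace the single evaluation point $0$ by $m$ points, as in the packed secret sharing of Franklin and Yung [FY]. Pass to an infinite field, and choose labels $t_x$ and scalars $o_1,\dots,o_m$, all distinct.

For each simplex $\sigma$ with $|\sigma|\ge k$, choose $b_\sigma(\lambda)\in C_0(\sigma)$, linear in $\lambda\in\mathbb F^m$, such that
$$\partial_p\,b_\sigma(\lambda)=\sum_i\lambda_i\,p(o_i)\qquad(\deg p<k).$$
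This is possible by Lagrange interpolation. Define $\alpha_\lambda:C(\mathrm{Sd}_kK)\to C(K)$ by
$$\alpha_\lambda(\sigma_0\subsetneq\dots\subsetneq\sigma_j)=b_{\sigma_0}(\lambda)\wedge\dots\wedge b_{\sigma_j}(\lambda).$$
For $|S|\le k-m$, choose a polynomial $p=p_{S,\mu}$ of degree less than $k$, linear in $\mu\in\mathbb F^m$, which vanishes on the labels of $S$ and has $p(o_i)=\mu_i$.

The chain $M_pb_\sigma(\lambda)$ is supported on $\sigma\setminus S$ and has augmentation $\langle\lambda,\mu\rangle$. Suppose $\langle\lambda,\mu\rangle=1$. Then $M_p\alpha_\lambda$ is an augmentation-preserving chain map carried by $C(\sigma_j\setminus S)$, so it induces $\rho_S$.

Let $z$ be a $q$-cycle of $\mathrm{Sd}_kK$ and let $\xi$ be a $q$-cocycle of $K-S$. We obtain
$$\xi\big(M_{p_{S,\mu}}\alpha_\lambda z\big)=\langle\lambda,\mu\rangle^{q+1}\,\xi(\rho_S[z])\tag{6}$$
whenever $\langle\lambda,\mu\rangle=1$. Both sides are polynomial in $(\lambda,\mu)$ and homogeneous of degree $q+1$ in $\lambda$. So (6) holds identically.

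Read (6) as a matrix with rows $(S,\xi,\mu)$ and columns $(z,\lambda)$. The left side factors through $C_q(K)$, so its rank is at most $n_q$. The right side is the Kronecker product of a matrix of rank $\operatorname{rank}\rho$ with the matrix $\big(\langle\lambda,\mu\rangle^{q+1}\big)$. By the multinomial theorem and the assumption on the characteristic, the latter has rank $\binom{m+q}{q+1}$. ∎

With $m=\varepsilon n$ the bound is $\varepsilon^{-(q+1)}$. This extends to every degree the fact that there are at most $1/\varepsilon$ disjoint clusters of mass $\varepsilon$.

**Example 7.1 (The exponent is sharp).** Take $q+1$ groups of $a$ sites each. Put distance $2$ between sites of one group and distance $1$ between sites of different groups. Repeat every site $k$ times, and let $m=k$. Then $R_1(X)$ is homotopy equivalent to a join of $q+1$ discrete sets of size $a$. Corollary 6.2 gives $\operatorname{rank}\rho\ge(a-1)^{q+1}$, while $n/m=(q+1)a$.

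## 8. Discussion

Robustness does not force exponential size, and it does not force approximation. The ordinary Rips chain complex already contains a functorial, density-sensitive invariant that responds to corrupted points exactly as well as subdivision-Rips does. In [CM], injectivity of morphisms serves to keep dense sets from collapsing. Here it also allows each point to keep a label of its own.

Three limitations remain.

- The output is a persistence module. We do not claim that it is the homology of a robust bifiltration of spaces, which is the form in which [LM] pose their question.
- With generic labels the functor takes values in $\mathcal V$. We do not know whether its modules can always be defined over the prime field.
- Corollary 5.1 compares measures with a common denominator $N$. We have not shown that the normalized modules converge as $N$ grows, and we do not have an exact algorithm for arbitrary real weights.
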